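\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm,float,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\Theta_{\rm ran}}
\newcommand{\Td}{\Theta_{\rm det}}
\newcommand{\Tp}{\Theta_{\rm par}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Worst-case optimal operator splitting for Lipschitz convex energies on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph $p$-Laplacian models are often solved one hyperedge at a time, in cyclic or in random order. We determine the best worst-case accuracy of such splitting methods on every hypergraph. The energy consists of convex hyperedge terms with prescribed Lipschitz constants $G_k$ and a convex vertexwise fidelity, all accessed through proximal operators. The worst case is taken over all such energies and over vector-valued signals of any dimension. For large $N$ and up to absolute constants, the optimal error after $N$ hyperedge evaluations is $D\Theta^{3/2}/N$ for minimizing the energy and $TS^{1/3}\Theta N^{-2/3}$ for following its gradient flow to time $T$. Here $D$ bounds the initial distance to a minimizer and $S$ the initial slope. For randomized methods $\Theta=\sum_kG_k^{2/3}$. For deterministic methods $\Theta$ is the minimum of $\sum_k(G_k^2/\rho_k)^{1/3}$ over the fractional matchings $\rho$ of the hypergraph. We also obtain matching bounds for parallel rounds, in terms of which the flow can be followed with order one. The algorithms apply to the hypergraph $p$-Laplacian. The lower bounds concern the whole class of energies.
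\end{abstract}

\section{Introduction}
Consider a finite hypergraph $H=(V,E_H)$ with nonempty hyperedges $e_1,\dots,e_m$ and no isolated vertex, and signals $u:V\to\R^d$. We study the minimization problem
\begin{equation}\label{eq:min}
 \min_u\ J(u)=\sum_{k=1}^mJ_k(u)+F(u),\qquad F(u)=\sum_{x\in V}F_x(u(x)),
\end{equation}
and the associated evolution
\begin{equation}\label{eq:flow}
 \dot u+\partial J(u)\ni0\quad\mbox{on }(0,T),\qquad u(0)=u^0.
\end{equation}
The term $J_k$ depends only on $u|_{e_k}$, and it is convex and $G_k$-Lipschitz for the Euclidean norm, with $G_k>0$. Each $F_x$ is proper, convex and lower semicontinuous.

The motivating example is the hypergraph $p$-Laplacian \cite{hein,shiburger}, for which $d=1$ and
\begin{equation}\label{eq:HpL}
 J_k(u)=\max_{x_i,x_j\in e_k}w_{i,j}|u(x_i)-u(x_j)|^p,\qquad p\geq1.
\end{equation}
The fidelity $F$ covers hard labels and quadratic penalties. For $p>1$, the maximum principle reduces \eqref{eq:HpL} to the Lipschitz case (Remark \ref{re:HpL}). If all hyperedges equal $V$, then \eqref{eq:min} is a general finite sum.

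When $m$ is large, the hyperedges are treated separately. Shi and Burger \cite{shiburger} visit them at random, by the stochastic primal-dual hybrid gradient method (sPDHG) \cite{spdhg}. Shi, Liu and Burger \cite{source} apply Lie's scheme to \eqref{eq:flow}. This leads to the cyclic proximal point method \cite{bertsekas}, whose subproblems they solve by one ADMM step, and they report shorter running times. They also assert convergence for every fixed step size. The limit relations in their proof say that the limit minimizes each $J_k+F/m$ separately, so that assertion needs a common minimizer, and we do not use it. Their comparison raises a basic question. On a given hypergraph, how many visits to hyperedges are necessary, how should they be distributed, and can a deterministic order compete with a random one?

The closest answer that we know is due to Woodworth and Srebro \cite{ws}. It concerns the minimization of an unstructured sum with equal constants $G_k=L/m$. For a small error $\epsilon$, the optimal number of calls has order $mLD/\epsilon$ for deterministic methods and $\sqrt m\,LD/\epsilon$ for randomized ones. For unequal terms, upper bounds are available through importance sampling \cite{qu} and through updates at several rates \cite{lan,zhang}. For the evolution \eqref{eq:flow}, the unsplit backward Euler method has order one \cite{rulla,nsv}, product formulas converge \cite{kato}, and order $1/2$ has been proved for a randomized splitting of monotone equations under regularity assumptions \cite{es}. Solvers that exploit the formula of a particular energy, such as \cite{yoshida}, are outside the splitting model.

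We answer the question for every hypergraph and all constants $G_k$. Let $\mathcal M$ be the set of positive fractional matchings, that is, of vectors $\rho\in(0,1]^m$ with $\sum_{k:\,x\in e_k}\rho_k\leq1$ for all $x\in V$. Define
\begin{equation}\label{eq:theta}
 \Tr=\sum_{k}G_k^{2/3},\qquad
 \Td=\min_{\rho\in\mathcal M}\sum_k\Big(\frac{G_k^2}{\rho_k}\Big)^{1/3},\qquad
 \Tp=\min_{\rho\in\mathcal M}\sum_k\frac{G_k^2}{\rho_k}.
\end{equation}
For \eqref{eq:min} we assume that some minimizer lies within distance $D$ of $u^0$. For \eqref{eq:flow} we assume that $\partial J(u^0)$ has an element of norm at most $S$. Theorems \ref{th:upper} and \ref{th:lower} show that, for all sufficiently large $N$, the optimal worst-case errors are those of Table \ref{tab}, up to absolute constants.

\begin{table}[H]
\centering
\caption{Optimal worst-case errors for large $N$, up to absolute constants.}\label{tab}
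\begin{tabular}{lcc}
\toprule
Methods & Objective gap in \eqref{eq:min} & Distance to $u(T)$ in \eqref{eq:flow}\\
\midrule
Randomized, $N$ hyperedge calls & $D\,\Tr^{3/2}N^{-1}$ & $TS^{1/3}\,\Tr\,N^{-2/3}$\\
Deterministic, $N$ hyperedge calls & $D\,\Td^{3/2}N^{-1}$ & $TS^{1/3}\,\Td\,N^{-2/3}$\\
Parallel, $N$ rounds & $D\,\Tp^{1/2}N^{-1}$ & $T\,\Tp^{1/2}N^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

For given $D$ and $S$, randomized methods are thus unaffected by the way the hyperedges overlap. Deterministic methods need $(\Td/\Tr)^{3/2}$ times as many calls, up to a constant. Suppose that the hyperedges have equal sizes and the $G_k$ are equal. Let $\bar\Delta$ and $\Delta$ be the average and the maximal degree. Every $\rho\in\mathcal M$ has mean at most $1/\bar\Delta$, and $\rho\equiv1/\Delta$ belongs to $\mathcal M$. Hence this factor lies between $\bar\Delta^{1/2}$ and $\Delta^{1/2}$. On a nearest neighbour hypergraph, $\bar\Delta$ is the size of the neighbourhoods. For an unstructured sum, $\Td^{3/2}=(\sum_k\sqrt{G_k})^2$, and equal constants give back the orders of \cite{ws}.

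The main difficulty is the deterministic lower bound. A method may visit different hyperedges at very different rates, and the adversary must combine all these rates without losing a factor that grows with their number. This is done by a multiscale partition of unity (Lemma \ref{le:unity}). The hard instances use general convex terms, a general vertexwise fidelity and a dimension $d$ that grows with the number of calls. We do not claim the lower bounds for the particular energy \eqref{eq:HpL} or for fixed $d$.

Section 2 describes the model and the algorithms. Their errors are estimated in Section 3. Section 4 proves the matching lower bounds, and Section 5 lists what remains open.

\section{Proposed algorithms}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and
\[
\Prox_f(q)=\arg\min_u f(u)+\tfrac12\|u-q\|^2 .
\]
A function on $e_k$ is extended by zero when it is added to a signal. A subscript $e_k$ restricts an inner product or a norm to $e_k$.

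A \emph{splitting method} receives $H$, the constants $G_k$, the signal $u^0$, and either $D$ or $(S,T)$. It learns about $J$ through \emph{hyperedge calls} $\Prox_{\sigma J_k}(q)$ and \emph{vertex calls} $\Prox_{\sigma F_x}(q)$. The indices, the steps $\sigma>0$, the points $q$ and the output are arbitrary measurable functions of the earlier answers and, for a randomized method, of a random seed. Only hyperedge calls are charged. A \emph{parallel} method may be randomized and groups its hyperedge calls into rounds. All calls of a round are chosen before any of them is answered. In every case, the total number of calls of both kinds must have a bound independent of $d$ and $J$. The \emph{error} of a method with output $\hat u$ is the supremum, over all $d$ and all admissible $J$ and $u^0$, of $\E J(\hat u)-\min J$ for \eqref{eq:min} and of $\E\|\hat u-u(T)\|$ for \eqref{eq:flow}.

\subsection{Two splitting routines}
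Both routines address the minimization of $J+\frac1{2\tau}\|\cdot-v\|^2$ from a starting point $a$. We allow $\tau=\infty$. Hyperedge $k$ is visited $n_k$ times, exactly in Algorithm \ref{alg:det} and on average in Algorithm \ref{alg:ran}. The updates of $y^t$ decouple into vertex calls.

\begin{algorithm}[H]
\caption{Deterministic multirate splitting.}\label{alg:det}
\begin{algorithmic}
\REQUIRE Signals $v,a$; $\tau\in(0,\infty]$, $\eta>0$, $\rho\in\mathcal M$; integers $n_k\geq1$ with a common multiple $n$.
\STATE Set $\sigma_k=\rho_kn_k/\eta$ and $a_k=a|_{e_k}$.
\FOR{$t=1,\dots,n$}
\STATE $y^t=\arg\min_u F(u)+\frac1{2\tau}\|u-v\|^2+\sum_k\frac{\sigma_k}2\|u-a_k\|_{e_k}^2$.
\FOR{each $k$ such that $n/n_k$ divides $t$}
\STATE Let $\bar y$ be the mean of the last $n/n_k$ iterates, restricted to $e_k$.
\STATE $z=\Prox_{J_k/\sigma_k}(2\bar y-a_k)$, \quad $a_k\leftarrow a_k+z-\bar y$.
\ENDFOR
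\ENDFOR
\RETURN $y=\frac1n\sum_ty^t$ and $b=\sum_k\rho_kb_k$, where $b_k=a_k-a|_{e_k}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Randomized splitting.}\label{alg:ran}
\begin{algorithmic}
\REQUIRE Signals $v,a$; $\tau\in(0,\infty]$, $\eta>0$; numbers $n_k>0$ whose sum $n$ is an integer.
\STATE Set $h=\eta/n$, $h_k=\eta/n_k$, $c=a$ and $\lambda_k=0$.
\FOR{$t=1,\dots,n$}
\STATE $y^t=\arg\min_u F(u)+\frac1{2\tau}\|u-v\|^2+\frac1{2h}\|u-c+h\sum_l\lambda_l\|^2$.
\STATE Draw $k$ with probability $n_k/n$ and compute $z=\Prox_{2h_kJ_k}(y^t+2h_k\lambda_k)$.
\STATE $\lambda_k\leftarrow\lambda_k+(y^t-z)/(2h_k)$, \quad $c\leftarrow(y^t+z)/2$.
\ENDFOR
\RETURN $y=\frac1n\sum_ty^t$ and $b=c-a$.
\end{algorithmic}
\end{algorithm}

With equal $n_k$, Algorithm \ref{alg:det} is the Douglas--Rachford method \cite{lm} in consensus form. Averaging fast iterates between slow updates is an idea from sliding methods \cite{lan,zhang}. Algorithm \ref{alg:ran} is a form of sPDHG \cite{spdhg,afc}, and it is close to Point-SAGA \cite{defazio,condat}. Its inclusion makes the proofs self-contained.

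The accuracy of both routines is governed by
\[
 Q=\sum_k\frac{G_k^2}{\rho_kn_k^2},
\]
where $\rho_k=1$ for Algorithm \ref{alg:ran}. For Algorithm \ref{alg:det} we take the minimizer $\rho$ in the definition of $\Td$. Put $\nu_k=(G_k^2/\rho_k)^{1/3}$, so that $\Theta=\sum_k\nu_k$ equals $\Tr$ or $\Td$. Given a budget $B\geq\Theta/\min_k\nu_k$, we choose $n_k=\lfloor B\nu_k/\Theta\rfloor$ in Algorithm \ref{alg:det} and $n_k=\lfloor B\rfloor\nu_k/\Theta$ in Algorithm \ref{alg:ran}. Then there are at most $B$ hyperedge calls, and
\begin{equation}\label{eq:Q}
 Q\leq4\Theta^3/B^2 .
\end{equation}
The \emph{parallel routine} is Algorithm \ref{alg:det} with $n_k=n$ and the minimizer $\rho$ in the definition of $\Tp$. It takes $n$ rounds and has $Q=\Tp/n^2$.

\subsection{Methods for problems \eqref{eq:min} and \eqref{eq:flow}}
For \eqref{eq:min}, we run one routine with the whole budget $N$, with $\tau=\infty$, $a=u^0$ and $\eta=D/\sqrt{3Q}$, and return $y$.

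For \eqref{eq:flow}, the sequential methods use $K=\lceil(SN)^{2/3}/\Theta\rceil$ time steps of length $\tau=T/K$. Put $u^{-1}=u^0$. Step $i$ runs a routine with budget $N/K$ and $\eta=20\tau$, and sets
\begin{equation}\label{eq:outer}
 v=u^i,\qquad a=2u^i-u^{i-1},\qquad u^{i+1}=y+b/20 .
\end{equation}
The output is $u^K$. As in the hybrid proximal extragradient method \cite{ss}, the correction $b/20$ makes the errors of the steps add up in squares.

The parallel method for \eqref{eq:flow} is a waveform relaxation (see \cite{gander}). Let $K=\lceil SN\Tp^{-1/2}\rceil$ and $\tau=T/K$. Start with $R=ST$ and guesses $a^1=\dots=a^K=u^0$. A \emph{stage} runs $K$ copies of the parallel routine together, with
\[
n=\lceil16T\Tp^{1/2}/R\rceil,\qquad \eta=nR\,\Tp^{-1/2}.
\]
Copy $i$ starts from $a^i$. In iteration $t$ it uses for $v$ the iterate $y^t_{i-1}$ of copy $i-1$, where $y_0^t=u^0$. The $mK$ hyperedge calls of an iteration form one round. After the stage, each $a^i$ is replaced by the output $y_i$ of copy $i$, and $R$ is halved. We stop as soon as $R<64T\Tp^{1/2}/N$ and return $a^K$.

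\begin{remark}\label{re:HpL}
Consider \eqref{eq:HpL} with hard or quadratic fidelity. Let $u^0$ and the labels take values in an interval of length $M$. Replace $|t|^p$ for $|t|>M$ by its tangent line. Clipping a signal to the interval increases neither the original nor the modified energy, and the two agree on clipped signals. Hence they have the same minimal value, the same backward Euler iterates and the same flow from $u^0$. The methods apply to the modified terms with $G_k=\sqrt2\,pM^{p-1}\max_{x_i,x_j\in e_k}w_{i,j}$. For \eqref{eq:min}, the output is clipped at the end.
\end{remark}

\begin{remark}
On our class, Lie's scheme has order at most $1/2$. Let $F=0$, and let $J_1=|u_2+\alpha u_1|-\alpha u_1/2$ and $J_2=|u_2|$ on $\R^2$. The flow from the minimizer $0$ is constant. If $0\leq r\leq\tau/(2\alpha)$, a cycle of proximal steps of length $\tau$ maps $(r,0)$ to $((r+\tau\alpha/2)/(1+\alpha^2),0)$. After $n$ cycles with $\tau=T/n$ and $\alpha=n^{-1/2}$, the error is therefore at least $T/(4\sqrt n)$.
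\end{remark}

\section{Convergence analysis}
All upper bounds come from one inequality, which both routines satisfy.

\begin{lemma}\label{le:inner}
For every fixed $u$ with $F(u)<\infty$, the output of Algorithm \ref{alg:det} or \ref{alg:ran} satisfies
\begin{equation}\label{eq:inner}
 \E\Big[J(y)-J(u)+\frac1{n\tau}\sum_{t}\langle y^t-v,y^t-u\rangle+\frac1\eta\langle a-u,b\rangle+\frac1{4\eta}\|b\|^2\Big]\leq3\eta Q .
\end{equation}
For Algorithm \ref{alg:det}, this holds with $\eta Q$ on the right, even if $v$ depends on $t$.
\end{lemma}

When $v$ is constant, convexity allows us to replace $\frac1n\sum_t\langle y^t-v,y^t-u\rangle$ by $\langle y-v,y-u\rangle$.

\begin{proof}
Put $A_t=F(y^t)-F(u)+\frac1\tau\langle y^t-v,y^t-u\rangle$. A superscript $+$ denotes an updated value.

\emph{Algorithm \ref{alg:det}.} The optimality condition for $y^t$ gives
\[
A_t\leq\sum_k\sigma_k\langle a_k-y^t,y^t-u\rangle_{e_k}.
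\]
The $k$-th term is concave in $y^t$. Its mean over the iterations between two updates of $a_k$ is thus at most $\sigma_k\langle a_k-\bar y,\bar y-u\rangle_{e_k}$. Since $\sigma_k(\bar y-a_k^+)\in\partial J_k(z)$ and $z=\bar y+a_k^+-a_k$,
\begin{align*}
 \sigma_k\langle a_k-\bar y,\bar y-u\rangle_{e_k}+J_k(z)-J_k(u)
 &\leq\sigma_k\langle a_k-a_k^+,a_k^+-u\rangle_{e_k}\\
 &\leq\frac{\sigma_k}2\big(\|a_k-u\|_{e_k}^2-\|a_k^+-u\|_{e_k}^2\big).
\end{align*}
The mean of the $n_k$ points $z$ is $y|_{e_k}+b_k/n_k$. Hence the mean of $J_k(z)$ is at least $J_k(y)-G_k\|b_k\|/n_k$. Averaging and telescoping, we obtain
\[
 \frac1n\sum_tA_t+\sum_k\big(J_k(y)-J_k(u)\big)\leq\sum_k\Big(-\frac{\rho_k}\eta\langle a-u,b_k\rangle-\frac{\rho_k}{2\eta}\|b_k\|^2+\frac{G_k}{n_k}\|b_k\|\Big).
\]
The last term in the bracket is at most $\frac{\rho_k}{4\eta}\|b_k\|^2+\eta G_k^2/(\rho_kn_k^2)$. The Cauchy--Schwarz inequality at each vertex gives $\|b\|^2\leq\sum_k\rho_k\|b_k\|^2$, because $\rho\in\mathcal M$. The claim follows from the convexity of $F$.

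\emph{Algorithm \ref{alg:ran}.} Now the optimality condition gives
\[
 2hA_t\leq\|c-u\|^2-\|y^t-u\|^2-2h\sum_l\langle\lambda_l,y^t-u\rangle .
\]
Let $z_k^t$ be the point $z$ that would be computed in iteration $t$ if $k$ were drawn. For the index $k$ that is drawn, $c^+=y^t-h_k(\lambda_k^+-\lambda_k)$, and expansion of the squares shows that
\begin{multline*}
 \|c^+-u\|^2+2h_k^2\big(\|\lambda_k^+\|^2-\|\lambda_k\|^2\big)+h_k^2\|\lambda_k^+-\lambda_k\|^2\\
 =\|y^t-u\|^2+2h_k\langle\lambda_k,y^t-u\rangle-2h_k\langle\lambda_k^+,z_k^t-u\rangle .
\end{multline*}
Here $\lambda_k^+\in\partial J_k(z_k^t)$, and $k$ has probability $h/h_k$. We add the two relations, take expectations and sum over $t$. With $\lambda_k^t$ the multiplier after iteration $t$,
\begin{multline}\label{eq:ransum}
 \E\Big[2h\sum_t\Big(A_t+\sum_k\big(J_k(z_k^t)-J_k(u)\big)\Big)+\|a+b-u\|^2\\
 +\sum_kh_k^2\Big(2\|\lambda_k^n\|^2+\sum_t\|\lambda_k^t-\lambda_k^{t-1}\|^2\Big)\Big]\leq\|a-u\|^2 .
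\end{multline}
The Doob decomposition of the multiplier is $\lambda_k^n=M_k+\frac h{2h_k^2}\sum_t(y^t-z_k^t)$, where the martingale part satisfies $\E\|M_k\|^2\leq\sum_t\E\|\lambda_k^t-\lambda_k^{t-1}\|^2$. As $J_k$ is convex and Lipschitz,
\[
 2\eta J_k(y)-2h\sum_tJ_k(z_k^t)\leq4h_k^2G_k\|\lambda_k^n-M_k\|\leq h_k^2\big(2\|\lambda_k^n\|^2+\|M_k\|^2+6G_k^2\big).
\]
Inserting this in \eqref{eq:ransum} and dividing by $2\eta$ proves \eqref{eq:inner}.
\end{proof}

\begin{theorem}\label{th:upper}
Fix $H$, the constants $G_k$, and $D,S,T>0$. For all sufficiently large $N$, the methods of Section 2.2 use at most $N$ hyperedge calls, or $N$ rounds in the parallel case. Their errors are at most $65$ times the corresponding entries of Table \ref{tab}.
\end{theorem}

\begin{proof}
\emph{Minimization.} Take for $u$ in \eqref{eq:inner} a minimizer with $\|u^0-u\|\leq D$. Since $\langle a-u,b\rangle+\frac14\|b\|^2\geq-D^2$, the expected gap is at most $D^2/\eta+3\eta Q=2D\sqrt{3Q}$. It remains to insert the bounds on $Q$.

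\emph{The flow, sequential methods.} Let $\tilde u^{-1}=\tilde u^0=u^0$ and $\tilde u^{i+1}=\Prox_{\tau J}(\tilde u^i)$. The backward Euler estimate for proper, convex, lower semicontinuous energies (\cite{rulla,nsv}; see \cite[Theorem 4.0.4]{ags}) states that
\begin{equation}\label{eq:euler}
 \|\tilde u^K-u(T)\|\leq\tau S .
\end{equation}
The vectors $\xi^i=(\tilde u^{i-1}-\tilde u^i)/\tau$ belong to $\partial J(\tilde u^i)$ for $i\geq1$. By monotonicity, $\|\xi^1\|\leq S$ and $\|\xi^{i+1}-\xi^i\|^2\leq\|\xi^i\|^2-\|\xi^{i+1}\|^2$. Hence $\delta^i=\tilde u^{i+1}-2\tilde u^i+\tilde u^{i-1}$ satisfies $\sum_{i\geq0}\|\delta^i\|^2\leq2\tau^2S^2$.

Consider step $i$ of \eqref{eq:outer}, conditionally on the earlier steps. Write
\[
r^i=u^i-\tilde u^i,\qquad \hat r=y-\tilde u^{i+1},\qquad b'=b/20,\qquad \zeta=r^i-r^{i-1}-\delta^i .
\]
Then $r^{i+1}=\hat r+b'$ and $a-\tilde u^{i+1}=r^i+\zeta$. We apply \eqref{eq:inner} with $u=\tilde u^{i+1}$, use $J(y)-J(\tilde u^{i+1})\geq\langle\xi^{i+1},\hat r\rangle$, and multiply by $2\tau$:
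\[
 \E\big[2\langle\hat r,\hat r-r^i\rangle+2\langle r^i+\zeta,b'\rangle+10\|b'\|^2\big]\leq120\tau^2Q .
\]
The expression in brackets equals
\[
 \|r^{i+1}\|^2-\|r^i\|^2+\|r^{i+1}-r^i\|^2-4\langle r^{i+1}-r^i,b'\rangle+2\langle\zeta,b'\rangle+12\|b'\|^2 .
\]
By Young's inequality it is at least $\|r^{i+1}\|^2-\|r^i\|^2+\frac12\|r^{i+1}-r^i\|^2-\frac14\|\zeta\|^2$. Therefore
\[
 \E\Big[\|r^{i+1}\|^2+\tfrac12\|r^{i+1}-r^i\|^2\Big]\leq\|r^i\|^2+\tfrac12\|r^i-r^{i-1}\|^2+\tfrac12\|\delta^i\|^2+120\tau^2Q .
\]
Summation gives $\E\|r^K\|^2\leq\tau^2S^2+120K\tau^2Q$. Since $N/K\to\infty$, estimate \eqref{eq:Q} applies for large $N$. With \eqref{eq:euler},
\[
 \E\|u^K-u(T)\|\leq\frac{2TS}K+\frac{22T\sqrt K\,\Theta^{3/2}}N\leq34\,TS^{1/3}\Theta N^{-2/3}.
\]

\emph{The flow, parallel method.} We claim that $\max_i\|a^i-\tilde u^i\|\leq R$ before and after each stage. Initially this follows from $\|\xi^i\|\leq S$. During a stage, put $r_i^t=y_i^t-\tilde u^i$, so that $r_0^t=0$. Lemma \ref{le:inner}, applied to copy $i$ with $u=\tilde u^i$, yields
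\[
 \frac1{n\tau}\sum_t\langle r_i^t-r_{i-1}^t,r_i^t\rangle\leq\frac{R^2}\eta+\frac{\eta\Tp}{n^2}=\frac{2R\,\Tp^{1/2}}n .
\]
Summing over the first $i$ copies, we find
\[
\|y_i-\tilde u^i\|^2\leq\frac1n\sum_t\|r_i^t\|^2\leq\frac{4TR\,\Tp^{1/2}}n\leq\frac{R^2}4 .
\]
This proves the claim. For large $N$, the final value of $R$ is at least $32T\Tp^{1/2}/N$. The stages then take at most $N/2+O(\log N)\leq N$ rounds. By \eqref{eq:euler}, the error is at most $65T\Tp^{1/2}/N$.
\end{proof}

\section{Lower bounds}
We now show that no entry of Table \ref{tab} can be improved.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Fix $H$, the constants $G_k$, and $D,S,T>0$, and let $N$ be sufficiently large. Then every splitting method in one of the three classes of Table \ref{tab} has error at least $c$ times the corresponding entry, both for \eqref{eq:min} and for \eqref{eq:flow}.
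\end{theorem}

Chains of hidden orthonormal vectors, resisting oracles and random rotations are standard tools \cite{ny,nem94,ws}. In the deterministic construction of \cite{ws}, each link of a chain is assigned to terms that have not been called recently. Here the force along a chain is shared among the hyperedges by a partition of unity, and each share varies on its own length scale. For the flow, we use many chains and arrange that one call advances at most four of them at any vertex.

\subsection{A multiscale partition of unity}
The intervals in the next lemma will record the calls of a deterministic method. Their order is therefore arbitrary.

\begin{lemma}\label{le:unity}
Let $\rho_1,\dots,\rho_r>0$ have sum $1$, and let $\ell_1,\dots,\ell_r\in(0,1]$. Let $\mathcal I$ be a finite family of closed intervals in $[0,1]$ with disjoint interiors. Suppose that each $I\in\mathcal I$ has a type $k(I)$ and length $\rho_{k(I)}\ell_{k(I)}$. Then there are Lipschitz functions $\theta_k$ on $[0,1]$ with
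\begin{equation}\label{eq:unity}
 0\leq\theta_k\leq4\rho_k,\qquad\|\theta_k'\|_{L^2(0,1)}\leq C_0\rho_k/\ell_k ,
\end{equation}
such that $\theta_k$ vanishes at the midpoints of the intervals of type $k$, and $\sum_k\theta_k=1$ outside the interiors of the intervals. The constant $C_0\geq2$ is absolute.
\end{lemma}

\begin{proof}
Assume that $\ell_1\geq\dots\geq\ell_r$. We assign to each $I$ a concentric interval $U_I$, in stages $i=1,2,\dots$. At stage $i$, we go through the unassigned intervals in order of increasing type. For $I$ of type $k$, let $U_I^i$ be the concentric closed interval of length $8^{-i}\ell_k$.
\begin{itemize}
\item If $\rho_k\geq8^{-i}$, we call $I$ \emph{short} and set $U_I=I$.
\item Otherwise we \emph{accept} $I$ and set $U_I=U_I^i$, provided that the load
\[
W_i=\sum_{I'\text{ accepted at stage }i}\rho_{k(I')}1_{U_{I'}}
\]
stays at most $2^{-i-1}$ everywhere.
\item In the remaining case, $I$ is \emph{postponed} to the next stage.
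\end{itemize}
The procedure ends, because the first case eventually applies. Let $\Omega_1=[-1,2]$, and let $\Omega_{i+1}$ be the union of the $U_I^i$ over all $I$ postponed at stage $i$. If $I$ is considered at stage $i$, then $I$ and $U_I^i$ lie in $\Omega_i$. In particular,
\[
 \int W_i=8^{-i}\sum_{I\text{ accepted at stage }i}|I|\leq8^{-i}|\Omega_i| .
\]

Suppose that $I$ is postponed at stage $i$, and write $U=U_I^i$. At some point of $U$, the intervals accepted earlier in this stage carry a load of at least $2^{-i-1}-8^{-i}\geq2^{-i-2}$. Each of their intervals $U_{I'}$ is at least as long as $U$. If it contains that point, it meets the concentric triple $3U$ in length at least $|U|$. Thus $\int_{3U}W_i\geq2^{-i-2}|U|$. Among the intervals $3U$, choose a subfamily with the same union that covers no point more than twice. It follows that
\[
 |\Omega_{i+1}|\leq6\cdot2^{i+2}\int W_i\leq24\cdot4^{-i}|\Omega_i| .
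\]
This decay is faster than exponential. Hence $w=\max_i8^i1_{\Omega_i}$ is bounded in $L^2$ by an absolute constant.

Let $\chi_I$ be the tent function with support $U_I$ and value $1$ at the midpoint. If $U_I$ is assigned at stage $i$, then $U_I\subset\Omega_i$ and $|U_I|\geq8^{-i}\ell_{k(I)}$. Therefore $|\chi_I'|\leq2w/\ell_{k(I)}$. Let $1-\alpha_k$ be the maximum of the $\chi_I$ over the accepted intervals of type $k$, and let $1-\hat\alpha_k$ be the maximum over the short ones. An empty maximum is zero. Define
\[
 Z_k=\sum_{l\leq k}\rho_l\alpha_l,\qquad\Phi(z)=\max\{1-2z,0\}^2,\qquad\theta_k=\big(\Phi(Z_{k-1})-\Phi(Z_k)\big)\hat\alpha_k .
\]
At the midpoint of an interval of type $k$, either $\alpha_k$ or $\hat\alpha_k$ vanishes, and so does $\theta_k$. We have $Z_r\geq1-\sum_iW_i\geq\frac12$ everywhere. Outside the interiors of the intervals, all $\hat\alpha_k$ equal $1$, so $\sum_k\theta_k=\Phi(0)-\Phi(Z_r)=1$.

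On $[0,\infty)$, the derivative $\Phi'$ takes values in $[-4,0]$ and is $8$-Lipschitz. This gives $0\leq\theta_k\leq4\rho_k$. The ordering of the scales gives $|Z_{k-1}'|\leq2w/\ell_k$. Consequently, almost everywhere,
\[
 |\theta_k'|\leq8\rho_k|Z_{k-1}'|+4\rho_k|\alpha_k'|+4\rho_k|\hat\alpha_k'|\leq32\rho_kw/\ell_k . \qedhere
\]
\end{proof}

\subsection{The hard instances}
An instance will be a sum of \emph{gadgets}. Each gadget occupies its own block of coordinates at one vertex. Its parameters are a set $\mathcal K$ of hyperedges containing that vertex, weights $\rho_k>0$ with $\sum_{k\in\mathcal K}\rho_k=1$, scales $\ell_k\in(0,1]$, an amplitude $\omega>0$, a number $\varepsilon\in[0,\min_k\rho_k]$, and $K\geq1$ chains.

A \emph{chain} is a partition of $[0,1]$ into finitely many intervals, called \emph{nodes}. The midpoint of a node may be a \emph{cut} of some hyperedges. We use two kinds of chains.
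\begin{enumerate}
\item[(i)] Each node either has no cut, or is a \emph{$k$-node} for some $k\in\mathcal K$. A $k$-node has length $\rho_k\ell_k$, and its midpoint is a cut of $k$ only.
\item[(ii)] All $\ell_k$ equal $\ell$, all nodes have length $\ell$, and every midpoint is a cut of every $k\in\mathcal K$.
\end{enumerate}
In both cases there are functions $\theta_k$ that satisfy \eqref{eq:unity}, vanish at the cuts of $k$, and have sum $1$ at the endpoints of the nodes. In case (i) this is Lemma \ref{le:unity}. In case (ii), take $2\rho_k/\ell$ times the distance to the nearest cut.

The \emph{cells} of a chain are $[-1,0]$ and the halves of its nodes, numbered from left to right. Their endpoints are the \emph{grid points}. We assign orthonormal vectors of $\R^{d'}$ to the cells of all $K$ chains, and identify each with the normalized indicator function of its cell. A step function on a chain is then a vector of $\R^{d'}$, whose norm is its $L^2$ norm. For chain $j$, let $\one_j$ and $\mathbf b_j$ be the indicator functions of $[-1,1]$ and $[-1,0]$. For a node $I$, let $\mathbf d_I$ be the normalized difference of the vectors of its two halves.

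Put $C_1=C_0+8$. Let $\tilde Y_{k,j}$ consist of the derivatives $\phi'$ of all continuous functions $\phi$ on $[-1,1]$ that are affine on the cells of chain $j$ and satisfy
\[
 \phi(-1)=0,\qquad|\phi|\leq4\rho_k,\qquad\|\phi'\|\leq C_1\rho_k/\ell_k .
\]
Let $Y_{k,j}\subset\tilde Y_{k,j}$ be the subset for which $\phi$ also vanishes at $1$ and at the cuts of $k$. Both sets are convex and contain $0$. For such a set $Y$, define the convex function
\[
 \Lambda_Y(z)=\sup_{y\in Y}\big(\langle y,z\rangle+\varepsilon2^{-\operatorname{last}(y)}\|z\|\big),
\]
where $\operatorname{last}(y)$ is the number of the last cell on which $y\neq0$, and $\operatorname{last}(0)=0$. The gadget has coordinates $(s,g,z)\in\R\times\R^K\times\R^{d'}$. It contributes the terms
\begin{align}
 J_k&=2\omega K\max_{1\leq j\leq K}\max\Big\{\Lambda_{Y_{k,j}}(z)+16\rho_kg_j,\ \ \Lambda_{\tilde Y_{k,j}}(z)+8\rho_k\max\{\|g\|,\omega\}\Big\},\quad k\in\mathcal K,\label{eq:Jk}\\
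 F&=F^0(s,g,z)+\kappa\sum_{\text{nodes }I}\max\big\{|\langle\mathbf d_I,z\rangle|,\varepsilon\|z\|\big\},\qquad
 \kappa=2\omega K\Big(1+C_1\sum_{k\in\mathcal K}\frac{\rho_k}{\ell_k}\Big).\label{eq:F}
\end{align}
We call the first entry in \eqref{eq:Jk} the \emph{link term} of chain $j$, and the second its \emph{mask}. With $C_2=2(C_1+17)$,
\begin{equation}\label{eq:lip}
 \operatorname{Lip}(J_k)\leq C_2\,\omega K\rho_k/\ell_k .
\end{equation}
The function $F^0$ drives the gadget towards $z^\star=\omega\sum_j\one_j$.

\begin{lemma}\label{le:gadget}
Let $\varepsilon=0$ and $J=F+\sum_{k\in\mathcal K}J_k$. In each of the following cases, there are a point $u^0$ with $z$-component zero and a finite convex function $F^0$ with the stated property. Both are determined by $\omega$, $K$ and the vectors $\mathbf b_j$, and $F^0$ depends on $z$ only through $\|z\|$ and the numbers $\langle\mathbf b_j,z\rangle$.
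\begin{enumerate}
\item[(a)] For $K=1$: the energy $J$ is $1$-strongly convex, and its minimizer $u^\star$ has $z$-component $z^\star$ and satisfies $\|u^\star-u^0\|=\sqrt2\,\omega$.
\item[(b)] For any $K$: the flow of $J$ from $u^0$ reaches at time $1$ a point $u^\star$ with $z$-component $z^\star$, and $\|z\|\leq\|z^\star\|$ on the way. Moreover, $\partial J(u^0)$ has an element of norm $C_3\omega K^{3/2}$, where $C_3$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a chain $j$. Let $\phi_k$ be the piecewise affine interpolant of the value $0$ at $-1$ and the values $(1-t)\theta_k(t)$ at the grid points $t\in[0,1]$. Interpolation does not increase the $L^2$ norm of a derivative, so $\phi_k'\in Y_{k,j}$. The step function
\[
 \mathbf r=\one_j+\sum_k\phi_k'-2\mathbf b_j
\]
vanishes on $[-1,0]$ and has mean zero on each node. It is thus a combination of the $\mathbf d_I$, with coefficients of modulus at most $\|\mathbf r\|\leq\kappa/(2\omega K)$.

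Consider a point with
\begin{equation}\label{eq:good}
 z=\sum_iz_i\one_i,\quad0\leq z_i\leq\omega,\qquad g_j=\max_ig_i=\omega,\qquad\|g\|\leq\sqrt2\,\omega .
\end{equation}
For $\phi'\in\tilde Y_{k,i}$ we have $\langle\phi',z\rangle=z_i\phi(1)$. Hence all link terms are at most $16\rho_k\omega$, with equality for chain $j$ and every element of $Y_{k,j}$. All masks are at most $(4+8\sqrt2)\rho_k\omega<16\rho_k\omega$. For $0\leq\lambda\leq2\omega K$, it follows that $(0,32\omega K\rho_k\mathbf e_j,\lambda\phi_k')\in\partial J_k$, where $\mathbf e_j$ is the $j$-th unit vector of $\R^K$. Also $(0,0,-\lambda\mathbf r)\in\partial(F-F^0)$. Summing, we get
\begin{equation}\label{eq:force}
 \big(0,\ 32\omega K\mathbf e_j,\ \lambda(2\mathbf b_j-\one_j)\big)\in\partial(J-F^0).
\end{equation}

(a) Take $u^0=(0,\omega,0)$ and $F^0=\frac12\|(s,g,z)-u^0\|^2-32\omega g-2\omega\langle\mathbf b_1,z\rangle$. By \eqref{eq:force} with $\lambda=\omega$, the point $(0,\omega,z^\star)$ is the minimizer.

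(b) Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by constants, and let $\psi_j(t)=\psi(Kt-j+1)$. Consider the curve
\[
 s(t)=C_3\omega K^{3/2}e^{-t},\qquad g_j(t)=\omega\big(\psi_{j-1}(t)-\psi_{j+1}(t)\big),\qquad z(t)=\omega\sum_j\psi_j(t)\one_j ,
\]
and let $u^0$ be its initial point. Put $j(t)=\max\{1,\lceil Kt\rceil\}$. At time $t\in[0,1]$, the curve satisfies \eqref{eq:good} with $j=j(t)$, and $\dot g_{j(t)}(t)=0$.

Write $\zeta=(g,(\langle\mathbf b_j,z\rangle)_j)\in\R^{2K}$, and let $\zeta(t)$ be its value on the curve. Define
\begin{align*}
 f(t)&=-\big(\dot g(t)+32\omega K\mathbf e_{j(t)},\ (2\omega\dot\psi_j(t))_j\big),\\
 F^0&=\sup_{0\leq r\leq1}\Big(s(r)s-\tfrac12s(r)^2+\langle f(r),\zeta-\zeta(r)\rangle+\int_0^r\langle f,\dot\zeta\rangle\,dt'\Big).
\end{align*}
At the point of the curve with time $t$, the affine function of index $r$ exceeds that of index $t$ by
\begin{equation}\label{eq:excess}
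 -\tfrac12\big(s(r)-s(t)\big)^2+\int_r^t\big\langle f(r)-f(t'),\dot\zeta(t')\big\rangle\,dt' .
\end{equation}
Let $C$ denote absolute constants. The velocity $\dot\zeta$ is bounded by $C\omega K$ and is $C\omega K^2$-Lipschitz. The discontinuous part of $f$ is controlled by
\[
 |\langle\mathbf e_{j(r)}-\mathbf e_{j(t')},\dot g(t')\rangle|=|\dot g_{j(r)}(t')-\dot g_{j(r)}(r)|\leq C\omega K^2|t'-r| .
\]
So the integral in \eqref{eq:excess} is at most $C\omega^2K^3(t-r)^2$. On the other hand, $|s(r)-s(t)|\geq C_3\omega K^{3/2}|t-r|/e$. If $C_3$ is a large enough absolute constant, \eqref{eq:excess} is nonpositive. The affine function of index $t$ is then active, and
\[
 \big(s(t),\ -\dot g(t)-32\omega K\mathbf e_j,\ -2\omega\dot\psi_j(t)\mathbf b_j\big)\in\partial F^0,\qquad j=j(t).
\]
Adding \eqref{eq:force} with $\lambda=\omega\dot\psi_j(t)\leq\frac32\omega K$ shows that $-(\dot s,\dot g,\dot z)\in\partial J$ for every $t\in[0,1]$. The curve is therefore the flow. Its initial velocity is $(-s(0),0,0)$.
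\end{proof}

We keep the same $u^0$ and $F^0$ when $\varepsilon>0$. The energy $J^\varepsilon$ then satisfies
\begin{equation}\label{eq:pert}
 J^0\leq J^\varepsilon\leq J^0+C'\varepsilon\|z\| ,
\end{equation}
where $C'$ depends on the parameters and the number of nodes, but not on $\varepsilon$ or $d'$.

\subsection{The information in one call}
A \emph{frontier} is a choice of a grid point $t_j\geq0$ in each chain. The vectors of the cells to its left are \emph{visible}, and the others are \emph{hidden}. Let $P$ and $P'$ be the orthogonal projections onto their respective spans. A point $(s,g,z)$ is \emph{$\beta$-blind} if $\|P'z\|\leq\beta\|z-Pz\|$.

We say that chain $j$ is \emph{open} at a point if $g_j\geq\frac12\max\{\|g\|,\omega\}$. At most four chains are open at any point. For a set $A$ of chains, let $J_k^A$ be the function \eqref{eq:Jk} without the link terms of the chains outside $A$. All masks are kept. Its \emph{truncation} $\hat J_k^A$ is obtained by keeping only the elements of $Y_{k,j}$ and $\tilde Y_{k,j}$ that are supported in $[-1,t_j]$. If the frontier consists of endpoints of nodes, the truncation $\hat F$ is obtained from \eqref{eq:F} by replacing $\langle\mathbf d_I,z\rangle$ with $0$ for the hidden nodes. Truncations involve no hidden vector.

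\begin{lemma}\label{le:info}
There is $\beta\in[0,\frac12]$, positive if $\varepsilon>0$ and independent of $d'$ and of the vectors, such that the following hold for all $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $u$ be one of the points $\Prox_{\sigma J_k}(q)$ and $\Prox_{\sigma J_k^A}(q)$. If all chains that are open at $u$ belong to $A$, then the two points coincide.
\item[(b)] Suppose that, for each $j\in A$, the point $t_j$ is a cut of $k$ or equals $1$. If $q$ is $\beta$-blind, then $\Prox_{\sigma J_k^A}(q)=\Prox_{\sigma\hat J_k^A}(q)$.
\item[(c)] If all $t_j$ are endpoints of nodes and $q$ is $\beta$-blind, then $\Prox_{\sigma F}(q)=\Prox_{\sigma\hat F}(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If a chain is not open at $u$, its link term is strictly below its mask near $u$. Thus $J_k=J_k^A$ near $u$, and a local minimizer of a convex function is global.

(b) Let $u=\Prox_{\sigma\hat J_k^A}(q)$. The truncation is invariant under the orthogonal maps of $\R^{d'}$ that fix the visible vectors. By uniqueness, the $z$-component of $u$ lies in the span of these vectors and the $z$-component of $q$. So $u$ is $\beta$-blind too. Since $\hat J_k^A\leq J_k^A$, it suffices to prove equality at $u=(s,g,z)$.

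Let $y$ belong to $\tilde Y_{k,j}$, or to $Y_{k,j}$ with $j\in A$. The assumption on $t_j$ ensures that $\hat y=y1_{[-1,t_j]}$ belongs to the same set. If $\hat y\neq y$, then $\operatorname{last}(\hat y)<\operatorname{last}(y)$. Choose $\beta$ so that $\beta\|y\|\leq\varepsilon2^{-\operatorname{last}(y)}$ for all elements $y$ of all the sets. Then
\[
 \langle y,z\rangle+\varepsilon2^{-\operatorname{last}(y)}\|z\|\leq\langle\hat y,z\rangle+\big(\beta\|y\|+\varepsilon2^{-\operatorname{last}(y)}\big)\|z\|\leq\langle\hat y,z\rangle+\varepsilon2^{-\operatorname{last}(\hat y)}\|z\| ,
\]
which gives the equality.

(c) The argument is the same. We have $\hat F\leq F$, with equality at $\beta$-blind points if $\beta\leq\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Replacing every term $f$ of the energy by $\lambda f(\cdot/\lambda)$ preserves Lipschitz constants and slopes. It multiplies distances, objective gaps and times by $\lambda$. We may therefore take $T=1$ and adjust $D$ at the end.

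\emph{Step 1: choice of the gadgets.} Each gadget $\gamma$ gets a price $\mu_\gamma>0$ and the amplitude $\omega_0\sqrt{\mu_\gamma}$. We write $\gamma\ni k$ if hyperedge $k$ takes part in $\gamma$. The terms $J_k$ and $F_x$ of the instance are the sums of the contributions of the gadgets. Their proximal operators act separately on the blocks.

For deterministic methods, let $\Theta=\Td$, let $\rho$ attain this minimum, and put $\nu_k=(G_k^2/\rho_k)^{1/3}$. The Karush--Kuhn--Tucker conditions provide multipliers $\mu_x\geq0$ with $\rho_k\sum_{x\in e_k}\mu_x=\nu_k$, such that $\sum_{k:\,x\in e_k}\rho_k=1$ whenever $\mu_x>0$. At each vertex with $\mu_x>0$ we place one gadget of price $\mu_x$. All incident hyperedges take part, with the weights $\rho_k$.

For randomized methods, let $\Theta=\Tr$, $\rho_k=1$ and $\nu_k=G_k^{2/3}$. Hyperedge $k$ gets a private gadget of price $\nu_k$ at one of its vertices. In both cases,
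\[
 \rho_k\sum_{\gamma\ni k}\mu_\gamma=\nu_k,\qquad\rho_k\nu_k^3=G_k^2,\qquad\sum_\gamma\mu_\gamma=\Theta .
\]
We use chains of kind (i), with
\[
 \omega_0=\frac\Theta{8C_2N},\qquad\ell_k=\frac{K\Theta}{8N\nu_k},\qquad
 K=\begin{cases}1&\mbox{for \eqref{eq:min}},\\ \big\lfloor\big(S/(C_3\omega_0\sqrt\Theta)\big)^{2/3}\big\rfloor&\mbox{for \eqref{eq:flow}}.\end{cases}
\]
For large $N$, we have $K\geq1$ and $\ell_k\leq1$. By \eqref{eq:lip}, $\operatorname{Lip}(J_k)^2\leq\nu_k^2\rho_k^2\sum_{\gamma\ni k}\mu_\gamma=G_k^2$.

For parallel methods, let $\Theta=\Tp$ and let $\rho$ attain this minimum. The multipliers now satisfy $\rho_k^2\sum_{x\in e_k}\mu_x=G_k^2$, and again their sum is $\Theta$. We place the gadgets as in the deterministic case, with $K=1$, chains of kind (ii), $\ell=1/(2N)$ and $\omega_0=\ell/C_2$. Then $\operatorname{Lip}(J_k)\leq G_k$.

We use part (a) of Lemma \ref{le:gadget} for \eqref{eq:min} and part (b) for \eqref{eq:flow}. In the latter case, the initial slope is at most $C_3\omega_0K^{3/2}\sqrt\Theta$, which is at most $S$ for large $N$.

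\emph{Step 2: the frontier.} Initially all $t_j$ are $0$, and between calls they are endpoints of nodes. Vertex calls will not move them. In the sequential cases, a call to $J_k$ will move at most four of them in each gadget $\gamma\ni k$, each by at most $\rho_k\ell_k$. It therefore increases $\sum_\gamma\mu_\gamma\sum_jt_{\gamma,j}$ by at most $4\ell_k\nu_k=K\Theta/(2N)$. In the parallel case, a round will move each $t_j$ by $1/(2N)$. In all cases, the hidden part of the target $u^\star$ has at the end the squared norm
\begin{equation}\label{eq:hidden}
 \omega_0^2\sum_\gamma\mu_\gamma\sum_j(1-t_{\gamma,j})\geq\tfrac12\omega_0^2K\Theta=:\mathcal H^2 .
\end{equation}
Suppose that the output $\hat u$ is $\beta$-blind in every gadget. For its component $\hat z$ in one gadget,
\[
\|\hat z-z^\star\|^2\geq\|\hat z-P\hat z\|^2-2\beta\|\hat z-P\hat z\|\,\|P'z^\star\|+\|P'z^\star\|^2\geq(1-\beta^2)\|P'z^\star\|^2 .
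\]
Since $\beta\leq\frac12$, it follows that, on the coordinates of the gadgets,
\begin{equation}\label{eq:far}
 \|\hat u-u^\star\|\geq\tfrac34\mathcal H .
\end{equation}

\emph{Step 3: deterministic methods.} Take $\varepsilon=\beta=0$. We build the chains while the method runs. The vectors $\mathbf b_j$ are fixed at the start. Every new vector is chosen orthogonal to all earlier vectors and to all query points so far, including the current one. The numbers of calls and nodes are bounded independently of $d'$, so this is possible for large $d'$. A vertex call is answered with $\hat F$. By Lemma \ref{le:info}(c), the answer is correct for every later completion of the chains.

A call $\Prox_{\sigma J_k}(q)$ is handled in each gadget $\gamma\ni k$ as follows. Tentatively append a $k$-node to every incomplete chain. If it does not fit, append the rest of $[0,1]$ as a node without a cut. Complete all chains by nodes without cuts. Let $u$ be the answer for this tentative gadget, and let $A$ be the set of chains that are open at $u$. We return $u$. In each chain of $A$ we keep the first appended node, if there is one, and we discard all other tentative nodes.

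To check consistency, move $t_j$ for $j\in A$ to the cut of the new $k$-node, or to $1$ if there is none. For this frontier, $q$ is $0$-blind both in the tentative gadget and in every later completion. The truncation $\hat J_k^A$ is the same in all of them, since it depends only on the cells and cuts up to the frontier. Parts (a) and (b) of Lemma \ref{le:info}, applied to the tentative gadget, give $u=\Prox_{\sigma\hat J_k^A}(q)$. Parts (b) and (a), applied to a completion, then give $u=\Prox_{\sigma J_k}(q)$ there as well. Afterwards we move these $t_j$ to the ends of the new nodes.

When the method stops, we complete each chain by one node without a cut, using vectors that are also orthogonal to the output. The method makes the same run on the resulting instance, and \eqref{eq:far} holds.

\emph{Step 4: randomized and parallel methods.} Now the chains are fixed in advance. In the private gadget of $k$, each chain consists of as many $k$-nodes as fit, followed by at most one node without a cut. By \eqref{eq:pert}, we can fix $\varepsilon>0$ so small that the total energy satisfies
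\begin{equation}\label{eq:delta}
 0\leq J^\varepsilon-J^0\leq\mathcal H^2/32
\end{equation}
whenever $\|z\|\leq\|z^\star\|$ in each gadget. This determines $\beta>0$. The vectors of each gadget are drawn as a uniformly random orthonormal family, independently for different gadgets.

Fix the seed of a sequential method. A \emph{script} is a list of $N$ subsets of $\{1,\dots,K\}$, each with at most four elements. For a given script, simulate the method as follows. Vertex calls are answered with $\hat F$. Suppose that the $i$-th hyperedge call goes to $J_k$, and let $A$ be the $i$-th set of the script. For $j\in A$, move $t_j$ to the next cut, or to $1$ if there is none. Answer with $\hat J_k^A$, and then move these $t_j$ to the ends of their nodes.

In this simulation, each query point and each move of the frontier is determined by the vectors that are already visible. Given these, the hidden vectors of a gadget form a uniformly random orthonormal family in the orthogonal complement. If the gadget has $M$ cells, the $z$-component of a query point or of the output therefore satisfies, conditionally,
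\[
\E\|P'z\|^2\leq\frac M{d'-M}\|z-Pz\|^2 .
\]
The numbers of scripts, calls and gadgets are bounded independently of $d'$. We apply Markov's inequality and a union bound, with $d'$ large. With probability at least $\frac12$, in all simulations, every query point is $\beta$-blind when it is answered, and so is the output.

On this event, consider the script that lists the chains open at the true answers. By Lemma \ref{le:info} and induction, its simulation is the true run. Hence \eqref{eq:far} holds with probability at least $\frac12$.

For a parallel method we have $K=1$, and we always take $A=\{1\}$, so that $J_k^A=J_k$. In each round, we move every $t_1$ to the next midpoint, which is a cut of all hyperedges of its gadget. We answer all calls of the round with the truncations, and then move to the ends of the nodes. The same argument applies. In both cases, averaging over the seed yields one instance for which \eqref{eq:far} has probability at least $\frac12$.

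\emph{Step 5: conclusion.} In all three cases we have an instance with \eqref{eq:delta}, for which \eqref{eq:far} has probability at least $\frac12$.

For \eqref{eq:min}, the energy $J^0$ is $1$-strongly convex in the coordinates of the gadgets, and $\|u^0-u^\star\|=2\mathcal H$. By \eqref{eq:pert} and \eqref{eq:delta}, a minimizer of $J^\varepsilon$ lies within $\mathcal H/4$ of $u^\star$, hence within $3\mathcal H$ of $u^0$. Under \eqref{eq:far}, the gap is at least $\frac9{32}\mathcal H^2-\frac1{32}\mathcal H^2=\frac14\mathcal H^2$. After scaling with $\lambda=D/(3\mathcal H)$, the expected gap is at least $D\mathcal H/24$.

For \eqref{eq:flow}, we have $J^\varepsilon\geq J^0$ with equality at $u^0$, so the initial slope is still at most $S$. Let $u$ and $\bar u$ be the flows of $J^\varepsilon$ and $J^0$. The subgradient inequalities give
\[
 \frac12\frac{d}{dt}\|u-\bar u\|^2\leq J^\varepsilon(\bar u)-J^\varepsilon(u)+J^0(u)-J^0(\bar u)\leq\frac{\mathcal H^2}{32}.
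\]
Thus $\|u(1)-u^\star\|\leq\mathcal H/4$, and $\E\|\hat u-u(1)\|\geq\mathcal H/4$.

Finally, we insert the parameters of Step 1 in \eqref{eq:hidden}. Up to absolute constants, $\mathcal H$ equals $\Theta^{3/2}/N$ for sequential minimization, $S^{1/3}\Theta N^{-2/3}$ for the sequential approximation of the flow, and $\Tp^{1/2}/N$ in the parallel case. \qed

\section{Conclusion}
For Lipschitz convex hyperedge terms and a vertexwise fidelity, we found the optimal dimension-independent error of operator splitting on every hypergraph, for large $N$ and up to absolute constants. The same three quantities govern both minimization and time integration. Optimal randomized methods can ignore the overlaps between hyperedges, while optimal deterministic and parallel methods are obtained from fractional matchings.

Three questions remain. The first is whether the special form \eqref{eq:HpL} allows better rates, uniformly in the size of the hypergraph. The second is the optimal error for small $N$. The third is how many calls per round are needed to follow the flow with order one, where our method uses a number proportional to $N$.

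\end{document}
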